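# Square-Root Extra Width Suffices to Connect Robust Memorizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A narrow ReLU network can memorize $N$ labeled points so that each label persists on a ball around its point. We ask whether two such networks can be deformed into each other without ever giving up any of this robustness. For networks of width $k$, the standard argument achieves this by adding $k$ neurons per layer. We show that for $l_2$ perturbations, when identity layers may be inserted, $(2+o(1))\sqrt{k\ln N}$ extra neurons are necessary and sufficient in the range $\ln N\ll k\le N^{o(1)}$. This is one end of an explicit entropy curve. At its other end, $k\le 2\log_2N$, the width must essentially be doubled. We also bound from both sides the robustness lost when too few neurons are added, and show that $l_2$ is the only $l_p$ norm for which $o(k)$ extra neurons suffice on datasets of polynomial size.

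## 1 Introduction

A network memorizes a dataset $\{(x_i,y_i)\}_{i=1}^N$ *robustly* if it outputs $y_i$ on the entire ball of radius $\sigma$ around $x_i$. Egosi, Yehudai and Shamir (2025) showed that robustness makes width matter. Constant width fits any finite dataset, but a radius independent of $N$ requires width of order $\log N$. The reason lies in the first layer, whose kernel must stay away from all differences of differently labeled points.

The same constraint restricts how a network can *move*. Each difference is an obstacle for the kernel, and obstacles that leave room for solutions may still wall them off from one another. A procedure that changes the weights continuously would then have to sacrifice robustness to get from one solution to another, possibly better, one. This leads to our question: given two $\sigma$-robust networks of width $k$, how many neurons per layer must be added before a path of $\sigma$-robust networks joins them?

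As in the work of Egosi et al., we restrict the width and leave the depth free. Our contributions are the following.

- We find the dataset size at which robust networks stop being connected. For paths of width $w<2k$, up to an additive $2$ in the widths and lower-order factors, it is
$$N_*=\left(\frac{w^w(2k-w)^{2k-w}}{k^{2k}}\right)^{1/4}$$
(Theorems 4.2 and 4.3). This gives the number of extra neurons together with its leading constant (Corollary 4.4).
- If the radius may shrink along the path and the first layer has $w<2k$ neurons, the worst-case shrinkage factor is $\Theta(N^{-2/(w-1)})$, with universal constants (Theorem 4.5).
- For every $p\ne2$, perturbations in $l_p$ require $\Omega(k)$ extra neurons already for $N=O(k^3)$ (Theorem 4.7).
- The main tool is a random interpolation between two linear dimension reductions that incurs no distortion (Theorem 5.3).

None of the positive results depends on the input dimension, the radius or the number of classes.

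## 2 Related Works

**Robust memorization.** Yu, Gao and Zhang (2024), Egosi et al. (2025) and Kim, Moon and Yun (2025) bound the width and the number of parameters needed for a robust memorizer to exist. From Egosi et al. we take the reduction to linear maps, and their two-scale covering of a sphere is used in Theorem 4.5. These works do not consider paths between solutions.

**Mode connectivity.** Garipov et al. (2018) and Draxler et al. (2018) observed low-loss paths between trained networks. Nguyen (2021) proves that sublevel sets are connected for a class of networks with $N+1$ first-layer neurons. Nguyen, Bréchet and Mondelli (2021) connect solutions at width of order $\sqrt N$, under assumptions on their features. Both results count the inputs to be fitted, and robust memorization has a continuum of them. The argument of Kuditipudi et al. (2019) for networks with half of their neurons unused does apply here. It gives $k$ extra neurons, which is the best general bound we know of. Our use of idle neurons follows the last two papers.

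**Robustness and connectivity.** Zhao et al. (2020), Liu et al. (2020) and Tatro et al. (2020) observe barriers in the robust loss along paths between networks, and study ways of lowering them. To our knowledge, no width threshold for such barriers was known.

## 3 Preliminaries

**Notations.** Throughout, $N\ge2$ and $p\in[1,\infty]$, and an omitted $p$ means $p=2$. We write $B_p(x,r)$ for the closed $l_p$ ball and $\operatorname{dist}_p$ for the $l_p$ distance. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ is the semidefinite order. All projections are orthogonal.

**Neural Networks.** A network is a composition $T^{(L)}\circ[\cdot]_+\circ\cdots\circ[\cdot]_+\circ T^{(1)}:\mathbb R^d\to\mathbb R$ of affine maps and coordinatewise ReLUs, with $L\ge2$. It has *width $k$* if no hidden layer has more than $k$ neurons. A *padding* of a network is obtained by inserting identity layers after hidden layers, and then adding *idle* neurons, whose biases and incoming and outgoing weights are zero. Padding does not change the function.

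**Robustness and Connectivity.**

**Definition 3.1.** Let $\mathcal D=\{(x_i,y_i)\}\subset\mathbb R^d\times\{1,\dots,C\}$ be a dataset. A network $f$ is **$(\sigma,p)$-robust** if $f=y_i$ on $B_p(x_i,\sigma)$ for every $i$.

**Definition 3.2.** Two networks are **$(\sigma,p)$-connected at width $w$** if they have paddings with a common architecture of width $w$ whose parameters are joined by a continuous path of $(\sigma,p)$-robust networks.

Let $s_p(N,k)$ be the least $s\geq0$ such that, for all $d$, $C$, $\sigma$ and all datasets of at most $N$ points, any two $(\sigma,p)$-robust networks of width $k$ are $(\sigma,p)$-connected at width $k+s$.

## 4 Main Results

We state the results and explain their ideas here. Complete proofs are in the appendix.

**Remark 4.1 (Doubling always suffices).** We have $s_p(N,k)\le k$, by the argument of Kuditipudi et al. (2019). Write the second network into $k$ idle neurons per layer, and move the output layer linearly from the first network to the second. Every intermediate output is an average of two robust memorizers, and so is robust. Then copy the second network into the original neurons in the same way, and erase the spare copy.

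### 4.1 Connecting Without Loss of Robustness

Let $\psi(x)=(1+x)\ln(1+x)+(1-x)\ln(1-x)$. This function is convex and increasing on $[0,1]$, with $x^2\le\psi(x)\le2x^2$ and $\psi(x)\sim x^2$ at $0$. For $k\le w<2k$, the quantity from the introduction is
$$N_*=N_*(k,w)=\exp\left(\frac k4\,\psi\Big(\frac{w-k}{k}\Big)\right).$$

**Theorem 4.2.** *Let $k\le w<2k$ and $N\le N_*/(5k^2)$. On every dataset of at most $N$ points, any two $\sigma$-robust networks of width $k$ are $\sigma$-connected at width $w+2$. The path uses at most $N$ more layers than the deeper of the two.*

Together with Remark 4.1, this gives for all $N$ and $k$
$$s_2(N,k)\le2\sqrt{k\ln(5k^2N)}+3.\tag{1}$$
The next theorem shows that $N_*$ is the true threshold.

**Theorem 4.3.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds. Let $2\le k\le w<2k$ and $N\ge C_\varepsilon k^3N_*^{1+\varepsilon}$. Then there are a two-class dataset of at most $N$ points in $\mathbb R^{2k}$, a radius $\sigma$, and two $\sigma$-robust networks of width $k+2$ that are not $\sigma$-connected at width $w$.*

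All of our negative results hold even if only the first hidden layer is limited to $w$ neurons.

**Corollary 4.4.** *Let $k,N\to\infty$ with $k=N^{o(1)}$, and set $\psi^{-1}(y)=1$ for $y\ge2\ln2$. Then*
$$s_2(N,k)=(1+o(1))\,k\,\psi^{-1}\!\left(\frac{4\ln N}{k}\right).$$
*In particular:*

- *If $\ln N=o(k)$, then $s_2(N,k)=(2+o(1))\sqrt{k\ln N}$.*
- *If $k\le2\log_2N$, then $s_2(N,k)=(1-o(1))k$.*

### 4.2 Connecting With a Loss of Robustness

When there are too few extra neurons, we can still ask how far the radius has to drop.

**Theorem 4.5.** *There is a universal constant $C_1$ such that for $2\le k\le w<2k$:*

1. *On every dataset of at most $N$ points, any two $\sigma$-robust networks of width $k$ are $\frac12N^{-2/(w-1)}\sigma$-connected at width $w+2$.*
2. *If $\beta:=C_1N^{-2/(w-1)}\le1$, then there are a two-class dataset of at most $N$ points in $\mathbb R^{w+1}$, a radius $\sigma$, and two $\sigma$-robust networks of width $k+2$ that are not $\beta\sigma$-connected at width $w$.*

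Thus, short of doubling the width, a constant fraction of the radius can be guaranteed exactly when the width is at least logarithmic in $N$.

**Remark 4.6 (Non-robust memorization).** For $\sigma=0$, item 1 with $w=k$ says that two extra neurons suffice for every $N$. The growth of $s_2$ is therefore due entirely to robustness.

### 4.3 Other Norms

By (1), $O(\sqrt{k\ln k})$ extra neurons suffice in $l_2$ when $N$ is polynomial in $k$. No other $l_p$ norm behaves in this way.

**Theorem 4.7.** *For every $p\in[1,\infty]\setminus\{2\}$ there are $c_p,C_p>0$ such that $s_p(N,k)\ge c_pk-3$ whenever $N\ge C_pk^3$. For $p>2$ it is enough that $N\ge4k$, and in that range $k-4\le s_\infty(N,k)\le k$.*

### 4.4 Proof Intuition

Two spare neurons per layer can compute a nearest-neighbor rule from the first layer, and the output can be handed over to this rule. So only the first layer matters.

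Let $P$ and $Q$ project onto the row spaces of the two first layers. Robustness gives $v^\top Pv>4\sigma^2$ and $v^\top Qv>4\sigma^2$ for each difference $v$ of differently labeled points. These inequalities persist along $A_t=(1-t)P+tQ$. However, $A_t$ is not a projection, and its rank can be $2k$ although its trace is at most $k$. We replace it by a random projection of rank $w$ that dominates it on every $v$.

For the negative result, we place the two classes on the unit spheres of two orthogonal copies of $\mathbb R^k$. One network looks only at the first copy, and the other only at the second. Somewhere along any path, the first layer weighs the two copies equally. Such a layer shortens a random difference too much with probability about $N_*^{-2}$, and there are about $N^2$ differences.

## 5 Paths of Preserving Linear Maps

Let $V$ contain one difference $x_i-x_j$ for each unordered pair with $y_i\ne y_j$, so that $|V|\le N^2/2$. The following is a scale-free form of the definition of Egosi et al. (2025).

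**Definition 5.1.** A matrix $W$ with $d$ columns is **$(\sigma,p)$-preserving** if $\operatorname{dist}_p(v,\ker W)>2\sigma$ for all $v\in V$.

Equivalently, $W$ has no zero on the compact set $\bigcup_vB_p(v,2\sigma)$. This is an open condition on $W$.

**Proposition 5.2.**

1. *The first-layer matrix of a $(\sigma,p)$-robust network is $(\sigma,p)$-preserving.*
2. *For two classes, every $(\sigma,p)$-preserving matrix with $k$ rows is the first-layer matrix of a $(\sigma,p)$-robust network of width $k+2$.*
3. *Take two $\sigma$-robust networks of width $k\le w$, and extend their first-layer matrices to $w$ rows by zeros. If a path of $\sigma$-preserving matrices joins these extensions, then the networks are $\sigma$-connected at width $w+2$, using at most $N$ more layers than the deeper one.*

### 5.1 Interpolation Without Distortion

After a suitable random mixing of the neurons, the path can be taken to be a straight line.

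**Theorem 5.3.** *Let $P,Q$ be rank-$k$ projections in $\mathbb R^{2k}$ whose ranges meet only in $0$, and let $k+4\le w<2k$. Let $G$ be a $w\times2k$ standard Gaussian matrix, and put*
$$H=\big((P-Q)^2\big)^{1/2},\qquad T_t=GH^{-1}\big((1-t)P+tQ\big).$$
*Then for each $v\in\mathbb R^{2k}$, with probability at least $1-46k^4N_*^{-2}$,*
$$\operatorname{dist}(v,\ker T_t)^2\ge(1-t)\|Pv\|^2+t\|Qv\|^2\qquad\text{for all }t\in[0,1].$$

### 5.2 Comparison to Other Random Projection Bounds

The Johnson–Lindenstrauss lemma allows a distortion of $1\pm\varepsilon$. We cannot allow any, since the endpoints may be barely robust.

Our mixing matrix is suggested by the fact that Gaussian rows with covariance $\Sigma$ span a space whose projection is on average close to $\Sigma(\Sigma+\lambda I)^{-1}$, for a suitable $\lambda$ (Dereziński et al., 2020). The proof shows that $\ker G$ misses certain cones, as in Gordon (1988) and Amelunxen et al. (2014). To obtain the exact exponent, we replace their general tail bounds by a comparison with a sum of Bernoulli variables (Lemma B.1).

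## 6 Conclusion

For $k=N^{o(1)}$, we determined asymptotically how much extra width is needed to move between robust memorizers. In this range, the extra width is a vanishing fraction of $k$ in $l_2$ exactly when $k\gg\log N$. In the other $l_p$ norms it never is.

Several questions remain. Our two thresholds differ by powers of $k$, so the leading constant is open when $k$ is a power of $N$. Our paths use $N$ additional layers, and we do not know how few suffice. Finally, we prove that paths exist, and it would be interesting to know whether adversarial training can find them.

# Appendix

## A Proofs of the Main Results

### A.1 Proof of Proposition 5.2

Let $\mathcal X$ be the union of the balls $B_p(x_i,\sigma)$. A sufficiently large bias $b_*$ makes $u=Wx+b_*\mathbf 1$ positive on $\mathcal X$, so that identity layers carry $u$ unchanged. As in Hanin and Sellke (2017), one more neuron per layer computes a running maximum of affine functions $\ell_j(u)$. Indeed, $r_j=\max_{i\le j}\ell_i-\ell_j$ satisfies $r_1=0$ and $r_{j+1}=[r_j+\ell_j-\ell_{j+1}]_+$.

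*Item 1.* Suppose $v=x_i-x_j\in V$, $Wz=0$ and $\|v-z\|_p\le2\sigma$. The points $x_i-(v-z)/2$ and $x_j+(v-z)/2$ lie in differently labeled balls. They differ by $z$, so they receive the same output, a contradiction.

*Item 2.* For $y_i=2$ and $y_j=1$, the images of the two balls are disjoint compact convex sets. Choose an affine $\ell_{ij}(u)$ that is at least $2$ on the first and at most $1$ on the second. Output $\max_i\min_j\ell_{ij}$, clipped to $[1,2]$. One extra neuron holds the running minimum, and another holds the running maximum.

*Item 3.* We may assume the dataset has exactly $N$ points. Let $f_0,f_1$ be the networks and $W_t$ the path. As $\tau\downarrow0$, the matrix
$$M_t=W_t^\top(W_tW_t^\top+\tau I)^{-1}W_t$$
increases to the projection onto the row space of $W_t$. By compactness of $[0,1]$, a single $\tau>0$ gives $v^\top M_tv>4\sigma^2$ for all $t$ and all $v\in V$.

The seminorm $|x|_t=(x^\top M_tx)^{1/2}$ is at most $\|x\|$. Hence there is $\gamma>0$ such that $|x-x_j|_t^2-|x-x_i|_t^2\ge\gamma$ for all $t$, whenever $x\in B(x_i,\sigma)$ and $y_j\ne y_i$. Put
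$$\ell_j(x)=\frac C\gamma(2x-x_j)^\top M_tx_j,\qquad g_t=\max_j(\ell_j+y_j)-\max_j\ell_j .$$
On $B(x_i,\sigma)$ we have $\ell_i\ge\ell_j+C$ whenever $y_j\ne y_i$. Both maxima are therefore attained at indices with label $y_i$, and $g_t=y_i$. Each $\ell_j$ is an affine function of $W_tx$, with coefficients continuous in $t$.

This gives a continuous path of robust networks $F_t$ of width $w+2$. Layer $1$ computes $u=W_tx+b_*\mathbf 1$, where $b_*$ also exceeds all first-layer biases of $f_0$ and $f_1$. Layers $2,\dots,N$ carry $u$ and the two running maxima. All later hidden layers carry $g_t$ in neuron $w+2$.

Pad $f_0$ and $f_1$ to the architecture of $F_t$. To do so, insert $N$ identity layers after the first hidden layer, equalize the depths with identity layers at the end, and place the idle neurons last. We join $f_0$ to $F_0$ by four linear moves.

1. Raise the biases of the original first-layer neurons to $b_*$, and lower the corresponding biases in layer $N+1$ by the same amounts. The function is unchanged, because $[[z+\Delta]_+-\Delta]_+=[z]_+$ for $\Delta\ge0$.
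2. Give the idle neurons the incoming weights and biases they have in $F_0$. They still do not influence the output.
3. Move the output layer to that of $F_0$. On $\mathcal X$ the output is an average of $f_0$ and $g_0$, so it remains correct.
4. Set to zero the incoming weights and biases of the original neurons in layers $N+1$ and above. These neurons no longer influence the output.

The same moves join $f_1$ to $F_1$. ∎

### A.2 The Positive Results

By Proposition 5.2, it suffices to join the two first-layer matrices $W_0,W_1\in\mathbb R^{k\times d}$, extended by zero rows, through preserving matrices with $w$ rows.

**Proof of Theorem 4.2.** If $w\le k+3$, then $\ln N_*\le(w-k)^2/(2k)\le3/2$, contrary to the hypothesis. So $w\ge k+4$.

Append $2k$ zero coordinates to the data, and replace $W_0,W_1$ by $[W_0,\varepsilon I,0]$ and $[W_1,0,\varepsilon I]$. For small $\varepsilon>0$ these are preserving, and their $2k$ rows are independent. Deleting the new columns from a preserving path leaves a preserving path, so it suffices to join the new matrices. We use only rows in the span of these $2k$ rows. We may therefore project $V$ onto this span and identify the span with $\mathbb R^{2k}$.

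Let $P,Q$ project onto the two row spaces, so that $\|Pv\|,\|Qv\|>2\sigma$ for $v\in V$. By Theorem 5.3, all the $T_t$ are preserving except with probability at most
$$\tfrac12N^2\cdot46k^4N_*^{-2}\le\tfrac{23}{25}.$$
Almost surely $T_0=JW_0$ for a $w\times k$ matrix $J$ of rank $k$. Such matrices form a path-connected set because $w>k$. So $T_0$ is joined to the extension of $W_0$ without changing the kernel. The same holds for $T_1$. ∎

**Proof of Theorem 4.5, item 1.** Extend $W_0,W_1$ to $w$ rows and move their nonzero singular values to $1$. The kernels do not change, and now $\|W_iv\|>2\sigma$ for $v\in V$.

Let $U$ be uniform in $SO(w)$, and put $\varepsilon=N^{-2/(w-1)}$. For $v\in V$, let $a,c$ be the unit vectors in the directions of $W_0v$ and $UW_1v$. A cap of angular radius $\varphi\le\pi/2$ in $\mathbb S^{w-1}$ has measure at most $\sin^{w-1}\varphi$, so $\Pr(\|a+c\|\le\varepsilon)\le N^{-2}$. Fix $U$ with $\|a+c\|>\varepsilon$ for all $v\in V$.

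Both $a$ and $c$ have inner product $\|a+c\|/2$ with the unit vector in the direction of $a+c$. Hence $T_t=(1-t)W_0+tUW_1$, which has norm at most $1$, satisfies
$$\operatorname{dist}(v,\ker T_t)\ge\|T_tv\|>\varepsilon\sigma.$$
Finally, rotate $UW_1$ back to $W_1$ within $SO(w)$. ∎

### A.3 The Negative Results

By items 1 and 2 of Proposition 5.2, it suffices to find two preserving matrices with at most $k$ rows that cannot be joined through preserving matrices with $w$ rows. Let $\mathrm{Gr}$ be the Grassmannian of $(d-w)$-dimensional subspaces of $\mathbb R^d$, where $d>w$.

**Lemma A.1.** *Let $\mathcal U,\mathcal V$ be closed sets covering $\mathrm{Gr}$. Suppose that every $K\in\mathcal U\cap\mathcal V$ has $\operatorname{dist}_p(v,K)\le2\sigma$ for some $v\in V$. Then no path of $(\sigma,p)$-preserving $w\times d$ matrices joins a matrix vanishing on a member of $\mathcal U$ to one vanishing on a member of $\mathcal V$.*

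*Proof.* Let $W_t$ be such a path. Consider the times at which $W_t$ vanishes on a member of $\mathcal U$, and the times at which it vanishes on a member of $\mathcal V$. These two sets are closed by compactness, are nonempty, and cover $[0,1]$. So they share a time $t$. The $(d-w)$-dimensional subspaces of $\ker W_t$ form a connected set that meets both $\mathcal U$ and $\mathcal V$, and hence meets $\mathcal U\cap\mathcal V$. Thus $W_t$ is not preserving. ∎

Let $P,Q$ be rank-$k$ projections with $PQ=0$, and let $k\le w<2k$. We identify $P$ and $Q$ with $k$-row matrices having the same kernels. Call a rank-$w$ projection $\Pi$ **balanced** if $\operatorname{tr}\Pi P=\operatorname{tr}\Pi Q$.

**Lemma A.2.** *If every balanced $\Pi$ has $\|\Pi v\|_p\le2\sigma$ for some $v\in V$, then no path of $(\sigma,p)$-preserving matrices with $w$ rows joins $P$ to $Q$.*

*Proof.* Identify $K\in\mathrm{Gr}$ with the projection $\Pi$ onto $K^\perp$, and note that $\operatorname{dist}_p(v,K)\le\|\Pi v\|_p$. Let $\mathcal U=\{\operatorname{tr}\Pi P\ge\operatorname{tr}\Pi Q\}$, and define $\mathcal V$ by the reverse inequality. If $K\subseteq\ker P$, then $\operatorname{tr}\Pi P=k$ and $\operatorname{tr}\Pi Q\le w-k$, so $K\in\mathcal U$. Likewise $K\subseteq\ker Q$ implies $K\in\mathcal V$. Apply Lemma A.1. ∎

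We also use the following covering bound (Böröczky and Wintsche, 2003; see also the appendix of Egosi et al., 2025). For $n\ge1$ and $0<\varphi<\pi/2$, the sphere $\mathbb S^n$ can be covered by $O(n^2)\sin^{-n}\varphi$ caps of angular radius $\varphi$.

**Proof of Theorem 4.3.** Let $P,Q$ be the two coordinate projections of $\mathbb R^k\times\mathbb R^k$, and put $m=2k-w$. We will find sets $\mathcal A,\mathcal C\subset\mathbb S^{k-1}$ of size $O_\varepsilon(k^3N_*^{1+\varepsilon})$ such that
$$\min_{a\in\mathcal A,\,c\in\mathcal C}\|\Pi(a,c)\|<1\qquad\text{for every balanced }\Pi.\tag{2}$$
By compactness, the minimum is then at most $2\sigma$ for a fixed $\sigma<1/2$. Give the points $(a,0)$ label $1$ and the points $(0,-c)$ label $2$. Then $P$ and $Q$ are $\sigma$-preserving, and Lemma A.2 finishes the proof.

Since $\psi(1)=2\ln2$, there is $\eta=\eta(\varepsilon)>0$ such that $m\le\eta k$ implies $N_*^{1+\varepsilon}\ge2^{k/2}$. A constant $k_0(\varepsilon)$ is chosen below.

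*Case 1: $m\le\eta k$ or $k\le k_0$.* Let $\mathcal A=\mathcal C$ be the centers of a covering by caps with $2\sin^2\varphi=1-1/k$. There are $O(k^22^{k/2})$ of them, which is within the required size.

For balanced $\Pi$, the quadratic form $P-Q$ has trace zero on $\ker\Pi$. So $\ker\Pi$ contains a vector $z=(a_0,c_0)$ with $\|a_0\|=\|c_0\|=1$. Choose $a,c$ within angle $\varphi$ of $a_0,c_0$. Then
$$\|\Pi(a,c)\|^2\le2-\tfrac12\langle(a,c),z\rangle^2\le2\sin^2\varphi<1 .$$

*Case 2: $m>\eta k$ and $k>k_0$.* We use a change of measure and a second moment, as in the mutual covering lemma of El Gamal and van der Meulen (1981). Fix a balanced $\Pi$. Let $\tau=\kappa/\sqrt k$, where $\kappa$ is chosen below, and set $k_0=4\kappa^2$, so that $\tau<1/2$. Let $\nu=\mathcal N(0,\Gamma)$, where
$$\Gamma=\gamma_0\Pi+\gamma_1(I-\Pi),\qquad\gamma_0=(1-\tau)\frac kw,\qquad\gamma_1=(1+\tau)\frac km .$$
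Both diagonal blocks of $\Pi$ have trace $w/2$, so both diagonal blocks $\Gamma_1,\Gamma_2$ of $\Gamma$ have trace $k$. Also $\|\Gamma\|\le2/\eta$.

For $(a,c)\sim\nu$, the variables $\|a\|^2$, $\|c\|^2$ and $\|\Pi(a,c)\|^2$ have means $k$, $k$ and $(1-\tau)k$, and variances $O_\eta(k)$. By Chebyshev's inequality, with probability at least $3/4$,
$$\|a\|,\|c\|=\sqrt k+O_\eta(1),\qquad\|\Pi(a,c)\|\le\sqrt k-\kappa/2+O_\eta(1).$$
For a sufficiently large $\kappa=\kappa(\eta)$, these imply
$$\big\|\Pi\big(a/\|a\|,\,c/\|c\|\big)\big\|\le1-2/\sqrt k.\tag{3}$$
From now on, implicit constants depend only on $\varepsilon$.

Let $\ell,\ell_1,\ell_2$ be the log-densities of $\nu$ and of its two marginals, relative to the standard Gaussian measures. Under $\mathcal N(0,\Lambda)$, such a log-density has mean $\frac12\operatorname{tr}(\Lambda-I-\ln\Lambda)$ and variance $\frac12\operatorname{tr}(\Lambda-I)^2$. Put $\theta=1+(w-k)/\sqrt k$. Since $\operatorname{tr}\Gamma=2k$ and $|\gamma_i-1|=O(\theta/\sqrt k)$,
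$$\mathbb E_\nu\ell=2\ln N_*-\frac k2\ln(1-\tau^2)+\frac{w-k}2\ln\frac{1+\tau}{1-\tau}=2\ln N_*+O(\theta),\qquad\operatorname{Var}_\nu\ell=O(\theta^2).$$
The eigenvalues of $\Gamma_i$ are convex combinations of $\gamma_0$ and $\gamma_1$, with total weights $w/2$ and $m/2$. Hence $\operatorname{tr}\phi(\Gamma_i)\le\frac12\operatorname{tr}\phi(\Gamma)$ for every convex $\phi$. The mean and variance of $\ell_i$ are therefore at most half those of $\ell$.

By Chebyshev's inequality again, there is a set $\mathcal E$ with $\nu(\mathcal E)\ge1/2$ on which (3) holds and
$$e^{\ell}\le M^2,\qquad e^{\ell_1},e^{\ell_2}\le M.$$
Here $M=N_*e^{O(\theta)}$ is an integer independent of $\Pi$. Since $\theta\le1+2\sqrt{\ln N_*}$, we have $M=O(N_*^{1+\varepsilon})$.

Draw independent standard Gaussian vectors $a_1,\dots,a_M,c_1,\dots,c_M$, and let
$$Y=M^{-2}\sum_{i,j}(e^\ell1_{\mathcal E})(a_i,c_j).$$
Then $\mathbb EY\ge1/2$. A product of two summands has expectation at most $1$ if they share no vector, and at most $M^2$ if they share both. If they share exactly one, integrating out the unshared vector of the second summand leaves at most $e^{\ell_1}$ or $e^{\ell_2}$. This is at most $M$ wherever the first summand is nonzero. Thus
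$$\mathbb EY^2\le M^{-4}(M^4+2M^3\cdot M+M^2\cdot M^2)=4.$$
So $\Pr(Y>0)\ge1/16$, and in that event some pair satisfies (3).

The balanced projections have a $(2k)^{-1/2}$-net of size $e^{O(k^2\ln k)}$ in operator norm. Repeat the sampling $O(k^2\ln k)$ times, and let $\mathcal A,\mathcal C$ consist of all the normalized samples. With positive probability, every member of the net has a pair satisfying (3). Passing to an arbitrary balanced $\Pi$ costs at most $1/\sqrt k$, so (2) holds. ∎

**Proof of Theorem 4.5, item 2.** Put $h=(w-1)/2$, $h_1=\lceil h\rceil$ and $h_2=\lfloor h\rfloor$. We work in $\mathbb R^{h_1+1}\times\mathbb R^{h_2+1}$, where both factors have dimension at most $k$. Let $\sigma=1/5$, $\rho=\beta\sigma$ and $r=\rho^{h/h_1}$, so that $\rho\le r\le\sqrt\rho<1/2$.

Choose three nets, each with covering distance strictly below the stated one:

- a centrally symmetric $r$-net $\mathcal A$ of $\mathbb S^{h_1}$;
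- a $\rho$-net $\mathcal B$ of $r\mathbb S^{h_1}$;
- a $\rho$-net $\mathcal C$ of $\mathbb S^{h_2}$.

The two classes are $\mathcal A\times\{0\}$ and $-(\mathcal B\times\mathcal C)$. By the covering bound, for a universal $C_0\ge1$ their total size is at most
$$2(C_0/r)^{h_1}+4(C_0r/\rho)^{h_1}(C_0/\rho)^{h_2}\le6C_0^{2h}\rho^{-h}\le(36C_0^2/\rho)^h .$$
The right side equals $N$ for $C_1=180C_0^2$. The differences are the vectors $(a+b,c)$. Since $\|a+b\|>1/2$ and $\|c\|=1$, both coordinate projections are $\sigma$-preserving.

Let $\Omega=B(0,1)\cup\bigcup_{a\in\mathcal A}B(a,r)$. Let $\mathcal U$ consist of the lines spanned by vectors $(z,z')$ with $\|z'\|=1$ and $z\in\Omega$. Let $\mathcal V$ consist of all lines except those of this form with $z$ in the interior of $\Omega$. The first coordinate projection vanishes on a member of $\mathcal U$, and the second on a member of $\mathcal V$.

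A line in $\mathcal U\cap\mathcal V$ has $z\in\partial\Omega$. The unit sphere lies in the interior of $\Omega$, so $\|z-a\|=r$ for some $a\in\mathcal A$. Hence $(z,z')$ is within $\sqrt2\rho$ of a difference. By Lemma A.1, no $\rho$-preserving path joins the two projections. ∎

### A.4 Proof of Corollary 4.4

Let $s_0=k\psi^{-1}(4\ln N/k)$, which tends to infinity, and fix $\varepsilon\in(0,1)$.

For the upper bound, put $s=\lceil(1+\varepsilon)s_0\rceil$. If $s<k$, convexity of $\psi$ gives $N_*(k,k+s)\ge N^{1+\varepsilon}$, which eventually exceeds $5k^2N$. So $s_2(N,k)\le s+2$ by Theorem 4.2. If $s\ge k$, use Remark 4.1.

For the lower bound, put $k'=k-2$ and $s'=\lfloor(1-\varepsilon)s_0k'/k\rfloor<k'$. Convexity gives $N_*(k',k'+s')\le N^{1-\varepsilon}$. So Theorem 4.3 eventually applies to $k'$ and $w=k'+s'$, and gives $s_2(N,k)\ge s'-1$. Now let $\varepsilon\to0$. ∎

## B Proof of Theorem 5.3

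**Lemma B.1.** *Let $S\succ0$ be an $r\times r$ matrix with eigenvalues $s_j$. Let $X$ be a sum of independent Bernoulli variables with means $s_j/(1+s_j)$, and assume $\mathbb EX\le w-3$. Let $Z$ have $w$ independent $\mathcal N(0,S)$ rows, and let $\xi\sim\mathcal N(0,I_w)$ be independent of $Z$. Then*
$$\mu:=\Pr\big(\xi=Zu\text{ for some }\|u\|\le1\big)\le2w^2\sqrt{r\Pr(X\ge w-1)} .$$

*Proof.* If $r<w$, then $\mu=0$. Otherwise $ZZ^\top$ is almost surely invertible, and the shortest solution is $u=Z^\top\eta$, where $\xi=ZZ^\top\eta$. Changing variables from $\xi$ to $\eta$ gives
$$\mu=(2\pi)^{-w/2}\int_{\mathbb R^w}\mathbb E\Big[1_{\{\|Z^\top\eta\|\le1\}}\det(ZZ^\top)\,e^{-\|ZZ^\top\eta\|^2/2}\Big]\,d\eta .$$
By rotation invariance the integrand depends only on $\tau=\|\eta\|$, so take $\eta=\tau e_1$. Let $z$ be the first row of $Z$, and let $Z'$ consist of the other rows. Then
$$\|Z^\top\eta\|=\tau\|z\|,\qquad\|ZZ^\top\eta\|^2=\tau^2(\|z\|^4+\|Z'z\|^2),\qquad\det(ZZ^\top)\le\|z\|^2\det(Z'Z'^\top).$$

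We repeatedly use the following fact. For $D\succeq0$, multiplying the $\mathcal N(0,S)$ density by $e^{-y^\top Dy/2}$ gives $\det(I+SD)^{-1/2}$ times the $\mathcal N(0,S')$ density, where $S'=(S^{-1}+D)^{-1}\preceq S$.

Condition on $z$, and apply this to each row of $Z'$ with $D=\tau^2zz^\top$. Let $E(S)$ be the elementary symmetric polynomial of degree $w-1$ in the eigenvalues of $S$. By Cauchy–Binet, rows with covariance $S'$ give $\mathbb E\det(Z'Z'^\top)=(w-1)!\,E(S')\le(w-1)!\,E(S)$. In polar coordinates we obtain
$$\mu\le c_wE(S)\;\mathbb E\int_0^{1/\|z\|}\frac{\tau^{w-1}\|z\|^2e^{-\tau^2\|z\|^4/2}}{(1+\tau^2z^\top Sz)^{(w-1)/2}}\,d\tau,\qquad c_w=\frac{2^{1-w/2}\,\Gamma(w)}{\Gamma(w/2)} .$$
Substitute $\tau=x/\|z\|$, and use $\|z\|^2\le z^\top(I+x^2S)z$:
$$\mu\le c_wE(S)\int_0^1x^{w-1}\,\mathbb E\Big[e^{-x^2\|z\|^2/2}\big(z^\top(I+x^2S)z\big)^{-(w-2)/2}\Big]\,dx .$$

Let $\Delta(x)=\det(I+x^2S)$, and apply the fact with $D=x^2I$. Under the new law, $(I+x^2S)^{1/2}z\sim\mathcal N(0,S)$. So the last expectation equals $\Delta(x)^{-1/2}\,\mathbb E\|z\|^{2-w}$. Furthermore,
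$$2^{w/2-2}\,\Gamma(w/2-1)\,\mathbb E\|z\|^{2-w}=\mathbb E\int_0^\infty x^{w-3}e^{-x^2\|z\|^2/2}dx=\int_0^\infty x^{w-3}\Delta(x)^{-1/2}dx .$$
Writing $q(x)=E(S)x^{2(w-1)}/\Delta(x)$ and using the duplication formula for $\Gamma$, we arrive at
$$\mu\le\frac{4\,\Gamma(\frac{w+1}2)}{\sqrt\pi\,\Gamma(\frac w2-1)}\int_0^1\sqrt{q(x)}\,dx\int_0^\infty\frac{\sqrt{q(x)}}{x^2}\,dx .$$
Since $\Gamma(y+\frac32)/\Gamma(y)\le(y+\frac12)\sqrt y$, the prefactor is at most $w^{3/2}$.

Now $q(x)$ is the probability that independent Bernoulli variables with means $x^2s_j/(1+x^2s_j)$ sum to exactly $w-1$. For $x\le1$ this is at most $\Pr(X\ge w-1)$, which bounds the first integral.

For the second integral, at most $w-3$ of the $s_j$ exceed $w$, since otherwise $\mathbb EX>(w-2)w/(w+1)>w-3$. A sum of $w-1$ therefore requires two successes among variables with means at most $wx^2$. Hence $\sqrt{q(x)}\le\min(1,rwx^2)$, and the second integral is at most $2\sqrt{rw}$. ∎

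**Lemma B.2.** *Let $k+4\le w<2k$, let $0\ne u\in\mathbb R^{2k}$, and let $0\prec\bar A\preceq I$ have trace $k+1$. The kernel of a $w\times2k$ standard Gaussian matrix $G$ meets the cone*
$$\mathcal K(\bar A,u)=\{y=cu+\bar A^{1/2}\zeta:\ c\in\mathbb R,\ \|\zeta\|<\|y\|\}$$
*with probability at most $46k^3N_*^{-2}$.*

*Proof.* By rotation invariance, assume $u=e_1$. Write $y=(\alpha,y')$ and $G=[\xi,G']$. Let $R$ be $\bar A^{1/2}$ without its first row, so that $A'=RR^\top$ is a principal submatrix of $\bar A$.

For $y$ in the cone we have $y'=R\zeta$, and hence $y'^\top A'^{-1}y'\le\|\zeta\|^2<\alpha^2+\|y'\|^2$. It follows that $\alpha\ne0$, and that for all small $\varepsilon>0$,
$$y'^\top S_\varepsilon^{-1}y'\le\alpha^2,\qquad\text{where }S_\varepsilon=(A'^{-1}-I+\varepsilon I)^{-1}.$$
If also $Gy=0$, then $\xi=-G'y'/\alpha$, so the event of Lemma B.1 occurs with $Z=G'S_\varepsilon^{1/2}$. These events increase as $\varepsilon\downarrow0$, so it suffices to bound each of them.

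The Bernoulli means are the eigenvalues of $(A'^{-1}+\varepsilon I)^{-1}$, and they sum to at most $k+1\le w-3$. For $\lambda\ge1$, the AM–GM inequality gives
$$\mathbb E\lambda^X\le\Big(1+(\lambda-1)\frac{k+1}{2k}\Big)^{2k}\le e^2\Big(\frac{1+\lambda}2\Big)^{2k}.$$
Take $\lambda=w/(2k-w)\le2k$. Markov's inequality gives $\Pr(X\ge w-1)\le e^2\lambda N_*^{-4}\le16kN_*^{-4}$. By Lemma B.1, the probability is at most $2(2k)^2\sqrt{32k^2}\,N_*^{-2}\le46k^3N_*^{-2}$. ∎

**Proof of Theorem 5.3.** If $Px=Qx$, then both vanish, so $x$ is orthogonal to both ranges and $x=0$. Thus $H$ is invertible. It commutes with $P$ and $Q$, because $(P-Q)^2$ does. Almost surely $\ker T_0=\ker P$ and $\ker T_1=\ker Q$. We may therefore assume $0<t<1$ and $v\ne0$.

The matrix $A=(1-t)P+tQ$ satisfies
$$A(I-A)=t(1-t)H^2,\tag{4}$$
and in particular $0\prec A\prec I$. Suppose the claim fails at $t$, so that some $z\in\ker T_t$ has $\|v-z\|^2<v^\top Av$. Define
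$$y=A^{1/2}(I-A)^{-1/2}z,\qquad\zeta=(I-A)^{-1/2}z-(I-A)^{1/2}v .$$
By (4), $y$ is a multiple of $H^{-1}Az$, so $Gy=0$. By (4) again,
$$y=\sqrt{t(1-t)}\,Hv+A^{1/2}\zeta.$$
Since $z^\top(I-A)^{-1}z=\|y\|^2+\|z\|^2$, we also have
$$\|\zeta\|^2=\|y\|^2+\|v-z\|^2-v^\top Av<\|y\|^2 .$$

Choose $j\in\{1,\dots,k\}$ with $\frac{j-1}k\le t\le\frac jk$, and put
$$\bar A_j=I-\Big(1-\frac jk\Big)(I-P)-\frac{j-1}k(I-Q).$$
Then $A\preceq\bar A_j\preceq I$ and $\operatorname{tr}\bar A_j=k+1$. So $A^{1/2}\zeta=\bar A_j^{1/2}\bar\zeta$ with $\|\bar\zeta\|\le\|\zeta\|$, and $y\in\mathcal K(\bar A_j,Hv)$.

A failure at any time thus forces $\ker G$ to meet one of $k$ fixed cones. Lemma B.2 and a union bound complete the proof. ∎

## C Proof of Theorem 4.7

We construct preserving rank-$k$ projections $P,Q$ that cannot be joined with $w=\lfloor(1+c_p)k\rfloor$ rows, where $c_p\le1/2$. For $p=\infty$ we may take $w=2k-1$. The theorem then follows from Proposition 5.2, with $k-2$ in place of $k$.

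### C.1 The Case $p>2$

In $\mathbb R^{2k}$, take the classes $\{\pm e_i:i\le k\}$ and $\{\pm e_j:j>k\}$. The two coordinate projections $P,Q$ are $(\sigma,p)$-preserving for every $\sigma<1/2$.

First let $p<\infty$, and suppose $w/k<\min(\sqrt2,2^{p/2-1})$. A balanced $\Pi$ has indices $i\le k<j$ with $\Pi_{ii},\Pi_{jj}\le w/(2k)$. Choose $\epsilon=\pm1$ with $\epsilon\Pi_{ij}\le0$, and let $v=e_i+\epsilon e_j$ and $z=\Pi v$. Then
$$z_i,\ \epsilon z_j\le\frac w{2k}\le\frac1{\sqrt2},\qquad\|z\|^2=z_i+\epsilon z_j\le\frac wk .$$
Also $\|z-v/2\|=\|v\|/2=1/\sqrt2$. Together these give $\|z\|_\infty\le1/\sqrt2$. Therefore $\|z\|_p^p\le(w/k)2^{1-p/2}<1$, and Lemma A.2 applies for $\sigma$ close to $1/2$.

Now let $p=\infty$ and $w=2k-1$. Let $\mathcal U$ consist of the lines $\mathbb Rz$ with $\|Pz\|_\infty\le\|Qz\|_\infty$, and define $\mathcal V$ by the reverse inequality. On a line in $\mathcal U\cap\mathcal V$, scale $z$ so that both norms equal $1/2$. Take $v=\pm e_i\pm e_j$ with the positions and signs of a largest coordinate of $z$ in each block. Then $\|v-z\|_\infty=1/2$, and Lemma A.1 applies with $\sigma=1/4$. ∎

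### C.2 The Case $1\le p<2$

We use the theorem of Friedgut, Kalai and Naor (2002). If a function $\{\pm1\}^n\to\{\pm1\}$ is within squared $L_2$ distance $\eta$ of an affine function, then it is within squared distance $O(\eta)$ of $\pm1$ or of some $\pm x_l$, with a universal constant.

Apply this to the sign of a linear form $R$. Since $R$ has mean zero, it is at least as close to one of $\pm x_1$ as to $\pm1$. Hence
$$\min_{l,\pm}\mathbb E(R\pm x_l)^2=O\big(\mathbb E(|R|-1)^2\big).\tag{5}$$

Index the coordinates by $\Omega=\{1,\dots,k\}^2\times\{\pm1\}$. We normalize all norms by the uniform probability measure on $\Omega$, which only rescales $\sigma$. For $l\le k$ define
$$f_l(i,j,\epsilon)=1_{\{i=l\}},\qquad f_{k+l}(i,j,\epsilon)=\epsilon\,1_{\{j=l\}} .$$
These $2k$ vectors are orthogonal, with $\|f_l\|^2=1/k$. Let $P$ and $Q$ project onto the spans of the first $k$ and the last $k$ of them. Both are contractions in $l_p$, by Jensen's inequality.

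For $x\in\{\pm1\}^{2k}$, let $v_x=\sum_lx_lf_l$. The vectors $Pv_x$ and $Qv_x$ have entries $\pm1$. So $v_x$ is at $l_p$ distance at least $1$ from both $\ker P$ and $\ker Q$.

**Lemma C.1.** *There is $c=c(p)\in(0,1/2]$ such that, for $k\le w\le(1+c)k$, every balanced $\Pi$ satisfies $\mathbb E_x\|\Pi v_x\|_p\le1-c$.*

*Proof.* Otherwise there is a sequence of examples with $w/k\to1$ and $\mathbb E_x\|\Pi v_x\|_p\ge1-o(1)$. Put $R(\omega,x)=(\Pi v_x)(\omega)$ and $\alpha_l=k\|\Pi f_l\|^2\in[0,1]$. Then
$$\mathbb ER^2=\frac1k\sum_l\alpha_l\le\frac wk,\qquad\mathbb E|R|^p\ge1-o(1).$$
Since $t^p\le(2-p)t+(p-1)t^2$ for $t\ge0$, we get $\mathbb E|R|\ge1-o(1)$. Thus
$$\mathbb E(|R|-1)^2=o(1),\qquad\sum_l\alpha_l=k+o(k).\tag{6}$$

Apply (5) at each $\omega$. This gives vectors $g_l\in\{0,\pm1\}^\Omega$ with disjoint supports and $\sum_l\|\Pi f_l-g_l\|^2=o(1)$. Let $\beta_l=\|\Pi g_l\|^2/\|g_l\|^2$, with $\beta_l=0$ if $g_l=0$. The $g_l$ are orthogonal, so $\sum_l\beta_l\le w$. Also,
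$$\sum_l(1-\beta_l)\|g_l\|^2=\sum_l\|g_l-\Pi g_l\|^2\le\sum_l\|g_l-\Pi f_l\|^2=o(1).$$
Since $\alpha_l/k\le2\|g_l\|^2+2\|\Pi f_l-g_l\|^2$, it follows that $\sum_l\alpha_l(1-\beta_l)=o(k)$. Therefore
$$\sum_l\min(\alpha_l,1-\alpha_l)\le\sum_l\big[\alpha_l(1-\beta_l)+(1-\alpha_l)\beta_l\big]=2\sum_l\alpha_l(1-\beta_l)+\sum_l\beta_l-\sum_l\alpha_l=o(k).$$

Let $J=\{l:\alpha_l\ge1/2\}$. The last display says that $R$ is within $o(1)$ of $\sum_{l\in J}x_lf_l$ in $L_2$. Since $\Pi$ is balanced, it also shows that $J$ has $k/2+o(k)$ elements in each half of $\{1,\dots,2k\}$. So $\sum_{l\in J}x_lf_l$ vanishes on a $1/4-o(1)$ fraction of $\Omega$. This contradicts (6). ∎

Let $w=\lfloor(1+c)k\rfloor$. By Markov's inequality, each balanced $\Pi$ has $\|\Pi v_x\|_p\le1-c/2$ with probability at least $c/2$ over $x$. The balanced projections have a $c/8$-net of size $e^{O(|\Omega|w)}=e^{O(k^3)}$ in operator norm. Moreover, $\|\cdot\|_p\le\|\cdot\|$ and $\|v_x\|=\sqrt2$. Hence, with positive probability, $O(k^3)$ random sign vectors contain, for every balanced $\Pi$, an $x$ with $\|\Pi v_x\|_p\le1-c/4$.

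For each sampled $x$, give $Pv_x$ label $1$ and $-Qv_x$ label $2$. Every difference has the form $v_{x'}$, and every sampled $v_x$ is a difference. With $2\sigma=1-c/4$, both $P$ and $Q$ are $(\sigma,p)$-preserving, and Lemma A.2 completes the proof. ∎
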